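# Competing with the Best Stepsize on Arbitrary Data Streams: Near-Linear Memory Suffices for TD Learning but Not for Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask what it costs to predict as well as the best constant stepsize in hindsight, on an arbitrary stream of $T$ bounded observations. We treat least mean squares (LMS), tabular TD learning and soft Q-learning with stepsizes in $[0,1]$. We also treat linear TD($\lambda$) along one trajectory, with stepsizes in an explicit stable range. For a fixed discount factor $\gamma$ and temperature, we show that $O(\log^2T)$ runs determine the iterates of all these stepsizes to inverse polynomial accuracy. This yields a procedure whose total square error exceeds that of the best stepsize by $O(\log T)$. For $d$ weights, it needs $d\,\mathrm{polylog}\,T$ memory and time per step. For linear TD(0) with $d\ge2$ and large $T$, recording all stepsizes to accuracy $1/T$ takes $\Theta(d\log^3T/\sqrt{1-\gamma})$ bits. Two nearby problems are much harder: Q-learning evaluated on adversarial queries, and LMS with one stepsize per feature. In both, every learner with $o(d^2)$ bits has worst-case regret at least $T/\mathrm{poly}(d)$, for $T$ between a polynomial and an exponential in $d$.

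## 1 Introduction

An agent in a changing environment has to keep learning, so it is usually given a constant stepsize $\alpha$ in an update such as Q-learning:

$$Q(s_t,a_t)\leftarrow(1-\alpha)Q(s_t,a_t)+\alpha\Big(r_t+\gamma\max_bQ(s_t',b)\Big).\tag{1}$$

The best $\alpha$ depends on data that have not arrived yet. An agent that cannot store its history cannot replay it with another value.

Several methods adjust $\alpha$ during learning. George and Powell [2] use estimates of noise and bias, and meta-descent methods follow a gradient with respect to the stepsize [3, 4, 5]. Noda [1] showed that iterating an exponential moving average (EMA) gives all of its derivatives in $\alpha$, and based his method RASP on this fact. He left open how to treat temporal-difference (TD) learning outside the random-walk model, and how to use higher derivatives to find the best stepsize directly.

These methods are not known to match the best stepsize on arbitrary data. Parameter-free methods [6, 7] match an *upper bound* for the tuned algorithm, which can be far above its actual error. Actual performance has been matched for Hedge, up to a multiplicative factor [8]. It can also be matched by trying a fine grid [9], but an additive $O(\log T)$ guarantee obtained this way uses polynomially many runs.

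We address both of Noda's questions by controlling all derivatives in $\alpha$ at once. We prove that the rules of section 2.1 remain stable for slightly *complex* stepsizes, on every bounded stream. Therefore, a polylogarithmic number of ordinary runs determines all the others, and the best stepsize can be found and matched online. We then show that this representation has optimal size for linear TD(0). We also show that no method with near-linear memory gives the same guarantee for eq. (1), or for per-feature stepsizes.

The approximation step has precedents. Spectral filtering [10] compresses time-invariant symmetric linear systems, which include EMA. Reduced-basis methods [11] obtain exponential accuracy from logarithmically spaced parameter values. Here the updates vary arbitrarily with time, do not commute, and need not be symmetric or linear.

## 2 Learning Rules and Stepsize Parameter

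### 2.1 Learning Rules

Each rule starts from $w_1=0\in\mathbb R^d$ and makes $T$ updates with rewards $|r_t|\le1$. Let $\gamma\in[0,1)$ and $H=1/(1-\gamma)$.

**(R1) LMS.** For features with $\|\phi_t\|_2\le1$,
$$w_{t+1}=w_t+\alpha(r_t-\phi_t^\top w_t)\phi_t .$$
Here we set $H=1$. EMA is the case $d=1$, $\phi_t=1$.

**(R2) Tabular TD.** One entry $i_t$ is updated, using any vector $p_t$ with $\|p_t\|_1\le1$:
$$w_{t+1}(i_t)=(1-\alpha)w_t(i_t)+\alpha(r_t+\gamma p_t^\top w_t).$$
This includes TD(0), SARSA, and expected SARSA for a given policy.

**(R3) Linear TD($\lambda$).** For any trajectory $\phi_1,\dots,\phi_{T+1}$ with $\|\phi_t\|_2\le1$, and with $\lambda\in[0,1]$, $\beta=\gamma\lambda$ and $e_0=0$,
$$e_t=\beta e_{t-1}+\phi_t,\qquad w_{t+1}=w_t+\alpha\big(r_t+\gamma\phi_{t+1}^\top w_t-\phi_t^\top w_t\big)e_t .$$

**(R4) Soft Q-learning.** Here $w_t$ is the table $Q$. The maximum in eq. (1) is replaced by $\tau\ln\big(\operatorname{mean}_b e^{Q(s_t',b)/\tau}\big)$, with temperature $\tau\in(0,1]$.

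We consider stepsizes $\alpha\in[0,\bar\alpha]$. The following table fixes $\bar\alpha$, a norm, and a constant $\kappa$ for each rule.

| Rule | Norm | $\bar\alpha$ | $\kappa$ |
|---|---|---|---|
| (R1) | $\ell_2$ | $1$ | $2$ |
| (R2) | $\ell_\infty$ | $1$ | $2\sqrt H$ |
| (R3) | $\ell_2$ | $\frac1{50}\min\{(1-\beta)^2,\ (1-\beta)^{3/2}(1-\gamma)^{1/2}\}$ | $2\sqrt H$ |
| (R4) | $\ell_\infty$ | $1$ | $12H^2/\tau$ |

Some restriction is needed in (R3). For $\lambda=0$, the weights can grow exponentially whenever $10\sqrt{1-\gamma}/\gamma\le\alpha\le1$ (see section A).

We write $w_t(\alpha)$ for the weights obtained from the given stream with stepsize $\alpha$. We assume that $T$ is known and $T\ge\max\{d,3H,\kappa\}$. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

### 2.2 Higher-order Derivatives and Interpolation

We parametrize the stepsize by
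$$\alpha(x)=\frac{\bar\alpha}{1+e^{-x}}.$$

**Lemma 1.** *For each of (R1)–(R4), every stream and every $t\le T+1$, the following hold.*

*(a) The function $x\mapsto w_t(\alpha(x))$ is holomorphic and has norm at most $T$ on the strip $|\operatorname{Im}x|<1/\kappa$. Hence, for real $x$ and all $m$,*
$$\Big\|\frac{\partial^m}{\partial x^m}w_t(\alpha(x))\Big\|\le m!\,\kappa^m\,T.\tag{2}$$

*(b) For $\alpha,\alpha'\in[0,\bar\alpha]$, we have $\|w_t(\alpha)-w_t(\alpha')\|\le2T^3|\alpha-\alpha'|/\bar\alpha$.*

*(c) For $\alpha\in[0,\bar\alpha]$, adding a vector $\xi$ to the weights at an earlier time changes $w_t$ by at most $(2T+1)\|\xi\|$.*

(See section A for the proof.)

**Theorem 1.** *For each of (R1)–(R4) and every $\varepsilon\in(0,1)$, there are $k=O(\kappa\log^2(T/\varepsilon))$ stepsizes $\alpha_j\in[0,\bar\alpha]$ and real functions $c_j$, all independent of the data, such that*
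$$\Big\|w_t(\alpha)-\sum_{j=1}^kc_j(\alpha)\,w_t(\alpha_j)\Big\|\le\varepsilon$$
*for every stream, every $t\le T+1$ and every $\alpha\in[0,\bar\alpha]$. Keeping $O(\log(T/\varepsilon))$ bits per number suffices for accuracy $2\varepsilon$.*

(See section B for the proof.)

The construction is explicit. Let $X=\ln(4T^3/\varepsilon)$ and $m=\lceil\log_2(2T/\varepsilon)\rceil$. Divide $[-X,X]$ into $\lceil4\kappa X\rceil$ equal intervals. On each, use Lagrange interpolation in $x$ at $m$ equally spaced nodes, including the endpoints.

This representation has two useful features.

1. Only unmodified runs with real stepsizes are needed. Complex numbers occur only in the analysis.
2. At any time, the agent can recover the weights that any stepsize in the range would have produced from the start. The change of stepsize need not be small.

### 2.3 Global Adaptation of Stepsize Parameter Using Interpolation

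Before any update $t$, the environment may present a query vector $\psi_t$ of dual norm at most 1, such as the current feature vector or the indicator of a table entry. The learner answers $\hat y_t$ and then sees a target $y_t\in[-Y,Y]$, where $1\le Y\le T$. Its *regret* is
$$\sum_t(\hat y_t-y_t)^2-\min_{\alpha\in[0,\bar\alpha]}L(\alpha),\qquad L(\alpha)=\sum_t\big(\psi_t^\top w_t(\alpha)-y_t\big)^2,$$
where the sums run over the queries.

The following procedure stores the whole error curve as a piecewise polynomial $\hat L$.

> **Initialize:** the $k$ runs of theorem 1 with $\varepsilon=T^{-2}$; $\hat L\leftarrow0$ on $[-X,X]$; $\eta\leftarrow1/(8Y^2)$.
>
> **For** $t=1,\dots,T$, perform steps 1–3 if there is a query, and then step 4.
>
> 1. Let $P_t(x)$ be the piecewise interpolant of the numbers $\psi_t^\top w_t(\alpha_j)$.
> 2. Clip $P_t(x)$ to $[-Y,Y]$. Answer with its mean under the density proportional to $e^{-\eta\hat L(x)}$, computed to accuracy $1/T$.
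> 3. Observe $y_t$ and set $\hat L\leftarrow\hat L+(P_t-y_t)^2$.
> 4. Update the $k$ runs.

**Theorem 2.** *For each of (R1)–(R4), and for all streams, queries and targets as above, the procedure has regret $O(Y^2\log T)$. A minimizer $\hat x$ of $\hat L$ satisfies $L(\alpha(\hat x))\le\min_\alpha L(\alpha)+O(1)$. The number of operations per step and the number of stored $O(\log T)$-bit numbers are both*
$$O(\kappa d\log^2T)+\kappa\,\mathrm{polylog}\,T .$$

(See section C for the proof.)

The order $\log T$ cannot be improved in general. In (R1), take $d=1$, $\phi_1=r_1=1$ and $\phi_t=0$ afterwards. Then $w_t(\alpha)=\alpha$ for $t\ge2$, and competing with the best constant already costs $\Omega(\log T)$ [13]. In the same example, selecting the best of $k$ fixed stepsizes can cost $\Omega(T/k^2)$.

The usual target in TD learning is the return $y_t=\sum_{j\ge0}\gamma^jr_{t+j}$, for which $Y=H$. It is known to accuracy $T^{-2}$ after $D=O(H\log T)$ steps. We can therefore keep one curve $\hat L$ and one pending $P_t$ for each residue of $t$ modulo $D$. Theorem 2 then gives regret $O(H^3\log^2T)$ for predicting returns, with $O(kD)$ additional stored numbers.

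## 3 Lower Bounds

### 3.1 Size of the Representation

For linear TD(0), theorem 1 with accuracy $1/T$ stores $O(d\sqrt H\log^3T)$ bits. Every factor is necessary.

**Theorem 3.** *Consider (R3) with $\lambda=0$, $d\ge2$ and $T\ge(CdH)^8$. Suppose that every stream is mapped to an $M$-bit summary, from which $w_{T+1}(\alpha)$ can be recovered within $1/T$ for all $\alpha\in[0,\bar\alpha]$. Then*
$$M\ge c\,d\sqrt H\log^3T .$$

(See section D for the proof.)

### 3.2 Q-learning

From here on, a *learner with $M$ bits* is any procedure that keeps at most $M$ bits between steps. It may know the time, use randomness, and perform unlimited computation.

**Theorem 4.** *For every $\gamma\in(0,1)$ there are $c,C>0$, depending on $\gamma$, with the following property. Let $d\ge C$ and $d^C\le T\le2^{cd}$. For every learner with $cd^2$ bits, there is a stream for eq. (1), with at most $d$ table entries and two actions per state, on which*

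- *some $\alpha\in[1/2,3/4]$ has $L(\alpha)\le1/T$, and*
- *the expected total square error of the learner is at least $T/d^C$.*

*The queries are single table entries, and the rewards and targets lie in $[-1,1]$.*

(See section E for the proof.)

For example, a learner with $d\log^aT$ bits has regret at least $T/\mathrm{polylog}\,T$ when $d=\lceil\log^{a+2}T\rceil$. The obstacle is memory, because exponential weights over polynomially many runs has regret $O(\log T)$. By theorem 2, the obstacle disappears if the maximum is replaced by a given average or by a soft maximum at fixed temperature.

### 3.3 One Stepsize per Feature

Methods such as IDBD [3] adapt a vector of stepsizes in linear memory. The corresponding comparator is
$$w_{t+1}=w_t+(r_t-\phi_t^\top w_t)\operatorname{diag}(\alpha)\phi_t,\qquad\alpha\in[1/3,1]^d.\tag{3}$$
We measure the ordinary prediction error at every step, so $\psi_t=\phi_t$ and $y_t=r_t$.

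**Theorem 5.** *Consider regret against the best vector $\alpha$ in eq. (3), with $\|\phi_t\|_2\le1$ and $|r_t|\le1$.*

*(a) If $d\ge C$ and $Cd^2\le T\le2^{cd}$, every learner with $cd^2$ bits has expected regret at least $cT/d^2$ on some stream.*

*(b) Suppose that some pseudorandom function family is computable in uniform $\mathrm{NC}^1$, jointly in its key and input. Then no learner with running time $\mathrm{poly}(d,T)$ has expected regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ on all streams.*

(See section F for the proof.)

## 4 Discussion and Summary

We have shown that, for rules (R1)–(R4), a few runs contain the behavior of a whole range of stepsizes. The derivative bound (2) plays the role that the exact derivative formula plays for EMA in [1]. It holds on every bounded stream and across the whole range, so it supports global optimization of $\alpha$. For Q-learning and for per-feature stepsizes, near-linear memory cannot give this guarantee.

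The results have the following limits. All stepsizes are compared on the same stream, so we do not account for the different data that another stepsize would have collected by acting. Theorem 3 concerns recording all stepsizes, and low regret alone might need fewer runs. Theorem 4 uses chosen transitions, queries and targets, and does not concern on-policy returns. Theorems 4 and 5 do not exclude good performance under statistical assumptions.

Open issues include the largest stable range for (R3) when $\lambda>0$, the best dependence on $H$ and $\tau$ for (R4), and the exact trade-off between memory and regret for Q-learning.

## References

1. I. Noda. Adaptation of stepsize parameter for non-stationary environments by recursive exponential moving average. ECML-PKDD Workshop on Learning from Non-IID Data, 2009.
2. A. George and W. Powell. Adaptive stepsizes for recursive estimation with applications in approximate dynamic programming. *Machine Learning* 65, 2006.
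3. R. Sutton. Adapting bias by gradient descent: an incremental version of delta-bar-delta. AAAI, 1992.
4. A. Jacobsen, M. Schlegel, C. Linke, T. Degris, A. White and M. White. Meta-descent for online, continual prediction. AAAI, 2019.
5. T. Degris et al. Step-size optimization for continual learning. arXiv:2401.17401, 2024.
6. T. van Erven, W. Koolen and D. van der Hoeven. MetaGrad: adaptation using multiple learning rates in online learning. *JMLR* 22, 2021.
7. A. Jacobsen and A. Chan. Parameter-free gradient temporal difference learning. arXiv:2105.04129, 2021.
8. W. Koolen, T. van Erven and P. Grünwald. Learning the learning rate for prediction with expert advice. NIPS, 2014.
9. R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM J. Comput.* 46, 2017.
10. E. Hazan, K. Singh and C. Zhang. Learning linear dynamical systems via spectral filtering. NIPS, 2017.
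11. Y. Maday, A. Patera and G. Turinici. A priori convergence theory for reduced-basis approximations of single-parameter elliptic partial differential equations. *J. Sci. Comput.* 17, 2002.
12. R. Schapire and M. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning* 22, 1996.
13. V. Vovk. Competitive on-line statistics. *Int. Stat. Review* 69, 2001.
14. R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS, 2016.
15. D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS* 38, 1989.
16. I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.
17. S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry.* Springer, 2006.

## A Proof of Lemma 1

### A.1 Part (a)

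Let $|\operatorname{Im}x|<1/\kappa$ and $\alpha=\alpha(x)$. The number $1+e^{-x}$ has real part at least 1 and argument at most $1/\kappa$ in modulus. Hence $|\alpha|\le\bar\alpha$ and $|\arg\alpha|\le1/\kappa$.

For (R1)–(R3), $w_t$ is a polynomial in $\alpha$, so only the norm bound needs proof. In all cases, eq. (2) then follows from Cauchy's estimate.

**Rule (R1).** We have $|1-\alpha|=1/|1+e^x|\le1$. The matrix $I-\alpha\phi_t\phi_t^\top$ is normal, and its eigenvalues lie on the segment from $1$ to $1-\alpha$. Hence $\|w_{t+1}\|\le\|w_t\|+1$.

**Rule (R2).** Since $\cos(1/\kappa)\ge\gamma$,
$$|1-\alpha|+\gamma|\alpha|=\frac{1+\gamma|e^x|}{|1+e^x|}\le1 .$$
Again $\|w_{t+1}\|\le\|w_t\|+1$.

**Rule (R4).** Let $R=H(1+\tau)$, and let $\Omega$ be the rectangle $|\operatorname{Re}z|\le R$, $|\operatorname{Im}z|\le\tau$. We show by induction that all entries stay in $\Omega$. This suffices, because $|z|\le3H\le T$ there.

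If the entries lie in $\Omega$, the mean of the numbers $e^{Q(s',b)/\tau}$ has argument in $[-1,1]$ and modulus between $e^{-R/\tau}\cos1$ and $e^{R/\tau}$. Its principal logarithm is therefore holomorphic. The target $g$ of the update satisfies
$$|\operatorname{Im}g|\le\gamma\tau,\qquad|\operatorname{Re}g|\le1+\gamma(R+\tau)=R-\tau/H .$$
Thus the disc of radius $\tau/H$ around $g$ lies in $\Omega$.

Write $\alpha=a(1+iy)$, where $a\in[0,1]$ and $|y|\le2/\kappa$. An entry $z$ is replaced by
$$(1-a)z+a\big(g+iy(g-z)\big).$$
Since $|y(g-z)|\le12H/\kappa=\tau/H$, this is a convex combination of points of $\Omega$.

**Rule (R3).** We use the squared norm as a potential, as in the real worst-case analysis of [12]. Let $\mu=(1-\gamma)(1-\beta)$ and $E=1/(1-\beta)$. Then
$$\|e_t\|\le E,\qquad|\alpha|E^2\le\tfrac1{50},\qquad|\alpha|E/\sqrt\mu\le\tfrac1{50}.$$

Append a fictitious update at time $n=T+1$, with $r_n=0$ and $\phi_{n+1}=-\beta e_n$. Then $e_{n+1}=0$. Define
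$$\Delta_t=(\phi_t-\gamma\phi_{t+1})^\top w_t-r_t,\qquad u_t=e_t^\top w_t,$$
so that $w_{t+1}=w_t-\alpha\Delta_te_t$ and $u_{n+1}=0$. Set $u_0=\Delta_0=0$. Substituting $\phi_t=e_t-\beta e_{t-1}$ gives, as vectors in $\mathbb C^n$,
$$\Delta=Ku+\nu-r,\tag{4}$$
where
$$(Ku)_t=\mu u_t+\beta(u_t-u_{t-1})+\gamma(u_t-u_{t+1}),$$
$$\nu_t=\alpha\big(\beta\|e_{t-1}\|^2\Delta_{t-1}-\gamma\,e_{t+1}^\top e_t\,\Delta_t\big).$$

We first estimate $Ku$. Write $\langle f,u\rangle=\sum_{t=1}^nf_t\bar u_t$, and put
$$U=\|u\|,\qquad D^2=\sum_{t=0}^n|u_{t+1}-u_t|^2,\qquad q=\mu U^2+\tfrac{\gamma+\beta}2D^2 .$$
For $S=\sum_t(u_t-u_{t+1})\bar u_t$, we have $\operatorname{Re}S=D^2/2$, $|S|\le UD$ and
$$\langle Ku,u\rangle=\mu U^2+\gamma S+\beta\bar S.$$
The real part is $q$. Since $q\ge\sqrt{2\mu(\gamma+\beta)}\,UD$ and $(\gamma-\beta)^2\le(1-\beta)(\gamma+\beta)$, the imaginary part has modulus at most $q\sqrt{H/2}$. Therefore, with $\omega=\alpha/|\alpha|$,
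$$\operatorname{Re}\big(\omega\langle Ku,u\rangle\big)\ge\Big(\cos\tfrac12-\tfrac1{2\sqrt2}\Big)q\ge q/2.\tag{5}$$
By Cauchy–Schwarz, we also have
$$\|Ku\|\le\mu U+(\gamma+\beta)D\le\sqrt{(1+\gamma)(1+\beta)q}\le2\sqrt q .$$

Next, $\|\nu\|\le\|\Delta\|/25$. With $\rho=\sqrt{T/\mu}$, eq. (4) gives
$$\|\Delta\|\le\tfrac{25}{24}\big(2\sqrt q+\rho\big).\tag{6}$$
Collecting the coefficient of each $\Delta_t$, which vanishes for $t=n$, we obtain
$$\langle\nu,u\rangle=\alpha\sum_{t<n}\Delta_t\Big(\beta\|e_t\|^2(\bar u_{t+1}-\gamma\bar u_t)-\gamma\,\phi_{t+1}^\top e_t\,\bar u_t\Big).$$
Using $(1-\gamma)E\le1$, $\beta D\le\sqrt q$ and $U\le\sqrt{q/\mu}$, this yields
$$|\langle\nu,u\rangle|\le|\alpha|\,\|\Delta\|\,(\beta E^2D+2EU)\le\tfrac3{50}\|\Delta\|\sqrt q .\tag{7}$$

Finally,
$$0\le\|w_{n+1}\|^2=-2\operatorname{Re}\big(\alpha\langle\Delta,u\rangle\big)+|\alpha|^2\sum_t|\Delta_t|^2\|e_t\|^2,$$
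so $\operatorname{Re}(\omega\langle\Delta,u\rangle)\le\|\Delta\|^2/100$. Combining this with eqs. (4), (5), (7) and $|\langle r,u\rangle|\le\rho\sqrt q$ gives
$$\frac q2\le\frac{\|\Delta\|^2}{100}+\frac3{50}\|\Delta\|\sqrt q+\rho\sqrt q .$$
If $\sqrt q>4\rho$, eq. (6) gives $\|\Delta\|\le2.35\sqrt q$. The right-hand side is then below $0.45q$, a contradiction. Hence $\sqrt q\le4\rho$ and $\|\Delta\|\le10\rho$. As a result,
$$\|w_t\|\le|\alpha|E\sqrt T\,\|\Delta\|\le T/5\qquad(t\le T+1).$$

### A.2 Parts (b) and (c)

For (R1)–(R3), $w_t$ has degree at most $T$ in $\alpha$ and norm at most $T$ on $[0,\bar\alpha]$. Markov's polynomial inequality, applied to each linear functional of $w_t$, gives (b).

For (R4) with real $\alpha$, the entries lie in $[-H,H]$ and each update is non-expansive. Each step therefore adds at most $2H|\alpha-\alpha'|$ to the difference, which gives (b).

Part (c) is immediate for (R1), (R2) and (R4), whose updates are non-expansive. For (R3), let $\xi$ be added at time $s$. The resulting change in $w_t$ is $\xi$ plus the iterate of a run whose rewards are zero before time $s$ and $-(\phi_j-\gamma\phi_{j+1})^\top\xi$ at times $j\ge s$. These rewards have modulus at most $2\|\xi\|$. The iterates are linear in the rewards, so (a) gives (c). ∎

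### A.3 Divergence for Larger Stepsizes

Take (R3) with $\lambda=0$, $d=3$ and $10\sqrt{1-\gamma}/\gamma\le\alpha\le1$. Use unit features, $r_1=1$, and zero rewards afterwards. For $t\ge2$, let $v_t=\phi_t^\top w_t$ and $b_t=\phi_{t+1}^\top\phi_t$. Then
$$\Delta_t=\frac{v_t-\gamma v_{t+1}}{1+\alpha\gamma b_t},\qquad\|w_{t+1}\|^2\ge\|w_t\|^2-2\alpha\Delta_tv_t .$$
As long as $|v_t|,|v_{t+1}|\le\|w_t\|/100$, a unit vector $\phi_{t+1}$ realizes any prescribed $v_{t+1}$ and $b_t\in\{0,1/2\}$.

Put $s=\alpha\gamma/4$. Use the cycle $v\to(1+s)v\to v$, with $b_t=0$ and then $b_t=1/2$. Over one cycle,
$$\sum\Delta_tv_t\le v^2\big(3(1-\gamma)-s^2/2\big)<0 .$$
Thus $\|w\|^2$ gains a fixed multiple of $v^2$. By continuity, the same holds if the cycle ends at $(1+\epsilon)v$. If the initial $v$ and $\epsilon>0$ are small enough, the condition on $|v_t|/\|w_t\|$ persists, and $\|w_t\|$ grows exponentially.

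## B Proof of Theorem 1

Each interval has length at most $1/(2\kappa)$. Apply the Lagrange remainder formula to each real linear functional of $w_t(\alpha(x))$. By eq. (2), the interpolation error is at most
$$T\kappa^m(2\kappa)^{-m}\le\varepsilon/2 .$$

A stepsize outside $[\alpha(-X),\alpha(X)]$ is within $\bar\alpha e^{-X}$ of an endpoint of that interval. By lemma 1(b), using that endpoint costs at most $2T^3e^{-X}=\varepsilon/2$. There are at most $m\lceil4\kappa X\rceil$ nodes.

For equally spaced nodes, the $j$-th Lagrange basis polynomial has modulus at most $\binom{m-1}{j}$ on its interval. Hence $\sum_j|c_j(\alpha)|\le2^m\le4T/\varepsilon$. Rounding errors act as additive perturbations of the weights. By this bound and lemma 1(c), their total amplification is polynomial in $T/\varepsilon$, which proves the claim about precision. ∎

## C Proof of Theorem 2

**Regret.** We use the standard argument for exponential weights [13]. Let $Z=\int_{-X}^Xe^{-\eta\hat L}$. Clipping does not increase the square error, and $p\mapsto e^{-\eta(p-y)^2}$ is concave on $[-Y,Y]$. Hence a query multiplies $Z$ by at most $e^{-\eta(\bar y_t-y_t)^2}$, where $\bar y_t$ is the exact mean in step 2. Therefore,
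$$\sum_t(\bar y_t-y_t)^2\le\eta^{-1}\ln(2X/Z_{\rm final}).$$

Let $\alpha^*$ minimize $L$, and choose $x^*\in[-X,X]$ with $\alpha(x^*)$ closest to $\alpha^*$. By section B and lemma 1(b), every $x\in[-X,X]$ within $T^{-5}$ of $x^*$ satisfies
$$|P_t(x)-\psi_t^\top w_t(\alpha^*)|\le2T^{-2}$$
for all $t$. Since $|\psi_t^\top w_t(\alpha^*)-y_t|\le2T$, this gives $\hat L(x)\le L(\alpha^*)+10$. Hence
$$Z_{\rm final}\ge T^{-5}e^{-\eta(L(\alpha^*)+10)}.$$
Replacing $\bar y_t$ by $\hat y_t$ adds $O(Y)$, so the regret is at most $8Y^2\ln(2XT^5)+O(Y)$.

Similarly, $|\hat L(x)-L(\alpha(x))|\le10$ for all $x$. This proves the claim about $\hat x$.

**Computation.** The runs cost $O(kd)$ per step. On each interval, $\hat L$ is a polynomial of degree less than $2m$ and size $T^{O(1)}$.

Let $\Lambda=\eta(\hat L-\min\hat L)$. By Markov's inequality, $\Lambda$ is $T^{O(1)}$-Lipschitz on each interval, so $\int e^{-\Lambda}\ge T^{-O(1)}$. The region where $\Lambda>J=\lceil C\ln T\rceil$ can therefore be dropped.

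Cut each interval at the isolated solutions of $\Lambda=1,\dots,J$ and $P_t=\pm Y$. On each remaining piece, $\Lambda$ varies by at most 1. A Taylor polynomial with $O(\log T)$ terms thus approximates $e^{-\Lambda}$ to any fixed inverse polynomial accuracy. Both integrals in step 2 become integrals of polynomials.

The minima and cut points are needed only to inverse polynomial accuracy. Real root isolation takes time polynomial in the degree and the bit length [17], and both are $O(\log T)$. There are $O(\kappa\log T)$ intervals, which gives the stated cost. ∎

## D Proof of Theorem 3

We construct responses $\alpha\mapsto w(\alpha)$ with poles close to the real axis, and then count how many can be distinguished. Complex rewards are allowed for now and will be split into real and imaginary parts.

**A rotating feature.** Let $\omega=H^{-1/2}$, $q=e^{i\omega}$ and $\phi_t=(\cos\omega t,\sin\omega t)$. Let $R$ be the rotation by $-\omega$, let $e=(1,0)^\top$, and let $g=e-\gamma R^{-1}e$. Then $z_t=R^tw_t$ satisfies
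$$z_{t+1}=R\big(z_t+\alpha(r_t-g^\top z_t)e\big).$$
For $|\rho|>1$, put $v=\sum_{j\ge1}\rho^{-j}R^je$ and $G=g^\top v$. The rewards $r_t=\rho^{t-n-1}$, $1\le t\le n$, admit the solution
$$z_t=\rho^{t-n-1}\frac{\alpha v}{1+\alpha G}.\tag{8}$$

Write $\rho=q(1+u)$. Summing the geometric series gives rational functions of $u$ that satisfy
$$e^\top v=\frac1{2u}+O(1/\omega),\qquad G=\frac{1-\gamma q}{2u}+F(u),\qquad F(u)=O(1/\omega),$$
on $|u|\le\omega/2$, with $F$ continuous there.

**Placing the poles.** We have $c\omega\le|1-\gamma q|\le2$. Write $\arg(1-\gamma q)=-\pi/2+\chi$, where $0<\chi\le\pi/2$. Then $\chi\le4\omega$. This is clear for $\gamma<1/2$, and otherwise follows from
$$\tan\chi=\frac{1-\gamma\cos\omega}{\gamma\sin\omega}\le4\omega.$$

Put $\vartheta=\chi+\omega\in[\omega,5\omega]$, and let $\zeta=ae^{-i\vartheta}$ with $T^{-1/4}\le a\le T^{-1/8}$. By the assumption on $T$, the ratio $a/\omega^2$ is smaller than any prescribed constant, and $a\le\bar\alpha$.

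The equation $G=-1/\zeta$ is equivalent to
$$u=-\frac{\zeta(1-\gamma q)}{2(1+\zeta F(u))}.$$
The right-hand side maps the disc $|u|\le\omega/2$ into itself, so there is a solution. It has $|u|\ge ca\omega$ and $\arg u=\pi/2-\omega+O(a/\omega)$. Consequently,
$$|\rho|\ge1+ca\omega^2,\qquad|\zeta e^\top v|\ge1/3.$$

Take $n=\lfloor T/d\rfloor$. For $\alpha\in[0,\bar\alpha]$, the initial value $z_1$ in eq. (8) is smaller than any fixed power of $1/T$ for large $T$. By lemma 1(c), the actual run from zero therefore satisfies
$$\phi_{n+1}^\top w_{n+1}(\alpha)=-\zeta e^\top v\,\frac{\alpha}{\alpha-\zeta}+O(T^{-2}).\tag{9}$$
After $\phi_{n+1}$, move to the zero feature with reward zero. This multiplies the projection of the weights on $\phi_{n+1}$ by $1-\alpha\ge1/2$.

**A determinant.** Let $h=8\pi\vartheta/\ln T$ and $k=\lfloor\ln T/(8h)\rfloor=\Theta(\sqrt H\log^2T)$. For $j\le k$, let $a_j=T^{-1/4}e^{jh}$ and $\zeta_j=a_je^{-i\vartheta}$. Cauchy's determinant formula gives
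$$\Big|\det\Big[\frac{a_i}{a_i-\zeta_j}\Big]\Big|=|1-e^{-i\vartheta}|^{-k}\prod_{i<j}\Big(1+\frac{\sin^2(\vartheta/2)}{\sinh^2((j-i)h/2)}\Big)^{-1}.$$
By the product formula for $\sinh$,
$$\prod_{l\ge1}\Big(1+\frac{\vartheta^2}{l^2h^2}\Big)\le e^{\pi\vartheta/h}=T^{1/8}.$$
The determinant therefore has modulus at least $(2T^{1/8})^{-k}$.

Let $A_{ij}$ be the main term of eq. (9) at $(\alpha,\zeta)=(a_i,\zeta_j)$, multiplied by $1-a_i$. Then $|\det A|\ge(12T^{1/8})^{-k}$.

**Counting.** Combine the $k$ reward sequences with complex coefficients of modulus at most $1/k$. Do this with separate coefficients in $\lfloor d/2\rfloor$ orthogonal planes, visited one after another, and pad the stream with zero features. There are $N=k\lfloor d/2\rfloor$ coefficients in total.

The real and imaginary parts of the rewards give two admissible streams. Their summaries determine the image of the coefficient vector under $\operatorname{diag}(A,\dots,A)$, within $3/T$ in each coordinate. Comparing volumes in $\mathbb C^N$ gives
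$$2^{2M}(3/T)^{2N}\ge(12T^{1/8}k)^{-2N}.$$
As a result, $M\ge N\log_2\big(T^{7/8}/(36k)\big)\ge cd\sqrt H\log^3T$. ∎

## E Proof of Theorem 4

First, we state a consequence of a theorem of Raz. For $\theta,a\in\{0,1\}^n$, write $\chi_\theta(a)=(-1)^{\theta\cdot a}$.

**Lemma 2.** *There is $c_0>0$ such that the following holds for large $n$. Let $\theta$ be uniform. A learner with $n^2/25$ bits reads at most $2^{c_0n}$ pairs $(a,\chi_\theta(a))$ with independent uniform $a$. It then receives a fresh $a$ and outputs $g\in[-1,1]$. Then $\mathbb E[g\chi_\theta(a)]\le1/10$.*

*Proof.* Raz [14] proved that, for some $c_0>0$, any branching program of width $2^{n^2/25}$ that reads at most $2^{c_0n}$ such pairs outputs $\theta$ with probability $O(2^{-c_0n})$.

Fix the random bits of the learner. Its memory state $W$ defines a function $g_W(a)$, whose Fourier coefficients satisfy $\sum_z\hat g_W(z)^2\le1$. Guessing $z$ with probability at least $\hat g_W(z)^2$ finds $\theta$ with probability at least
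$$\mathbb E\,\hat g_W(\theta)^2\ge\big(\mathbb E[g\chi_\theta(a)]\big)^2.$$
Raz's bound gives the claim. ∎

We now make Q-learning store a different secret for each of many stepsizes, and then evaluate parities of the stored secret. Constants in this section may depend on $\gamma$.

**Gates.** Let $\alpha\in[1/2,3/4]$ and $V(s)=\max_bQ(s,b)$. Repeating a transition with $s'\ne s$ for $C\log T$ steps performs the *assignment*
$$Q(s,a):=r+\gamma V(s')$$
with error at most $T^{-2}$. Updates and assignments are non-expansive, so the total error is at most $1/T$. We may therefore analyze exact assignments. One state is never updated and has value zero, so constants can be assigned too.

Say that $s$ *holds* a bit $b$ at level $\delta\le1$ if $V(s)=\delta b$. Suppose that $s_1,s_2$ hold $b_1,b_2$ at level $\delta$.

- **OR.** Assign $Q(s,1):=\gamma V(s_1)$ and $Q(s,2):=\gamma V(s_2)$. Then $s$ holds $b_1\vee b_2$ at level $\gamma\delta$.
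- **AND.** Let $r=-3\gamma\delta/4$. Assign $Q(s,2):=0$ and $Q(s,1):=r+\gamma V(s_1)$, and present the transition $(s,1,r,s_2)$ once. Then
$$Q(s,1)=\gamma\delta\big((1-\alpha)b_1+\alpha b_2-3/4\big),$$
so $s$ holds $b_1\wedge b_2$ at level $\gamma\delta/4$.

**Recognizing a stepsize.** Let $n=\Theta(d)$ be a power of two with $n/d$ small enough. Put $N=4n^2$, $h=1/(4N)$ and $\alpha_j=1/2+jh$ for $j\le N$.

Assign $Q(s,2):=0$ and $Q(s,1):=h^2-\alpha_j^2$. Then present two transitions from $(s,1)$ to the zero state, with rewards $1+h^2-\alpha_j^2$ and $h^2-(1-\alpha_j)^2$. Direct calculation gives
$$Q(s,1)=h^2-(\alpha-\alpha_j)^2 .$$
For $\alpha\in\{\alpha_1,\dots,\alpha_N\}$, the state $s$ thus holds the bit $[\alpha=\alpha_j]$ at level $h^2$.

**Storing the secrets.** Draw independent uniform $\theta^1,\dots,\theta^N\in\{0,1\}^n$. For each $i\le n$, compute
$$\bigvee_{j\le N}\theta^j_i\,[\alpha=\alpha_j]$$
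by a complete binary tree of OR gates. A leaf with $\theta_i^j=0$ uses the same transitions with zero rewards. Depth-first evaluation needs $O(\log N)$ temporary states.

Store the result, and store the complementary bit and the constants 0 and 1 in the same way. After $O(nN\log T)$ steps, the run with stepsize $\alpha_j$ holds $\theta^j$ and its complement at level $\delta_0=h^2\gamma^{\log_2N}$.

**Queries.** Draw $J$ uniformly from $\{1,\dots,N\}$, and let $\theta=\theta^J$. The rest of the stream consists of blocks. In each block, draw a uniform $a\in\{0,1\}^n$ and compute the parity of the stored bits selected by $a$.

For this, use a binary tree that carries each bit together with its complement, with stored constants at the unselected leaves. Each XOR takes four AND gates and two OR gates. The result has level $\delta_1=\delta_0(\gamma^2/4)^{\log_2n}$.

Let $\sigma=\gamma\delta_1/2\ge n^{-C}$. Assign $-\sigma+\gamma V(s)$ to an output entry, where $s$ holds the bit "the parity is even". Query this entry with target $\sigma\chi_\theta(a)$.

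The construction uses $O(n)$ states. Each block has $O(n\log T)$ transitions, which depend only on $a$. Under the assumptions on $T$, there are at least $T/n^3$ blocks. The run with stepsize $\alpha_J$ errs by at most $1/T$ on each query, so $L(\alpha_J)\le1/T$.

**Error of the learner.** Fix its random bits, and let $W$ be its memory after the secrets have been stored. For small $c$, it has $M\le n^2/25$ bits. The secrets are independent, and $\theta$ is independent of $J$, so
$$I(W;\theta)\le\frac1N\sum_jI(W;\theta^j)\le\frac MN\le\frac1{100}\text{ bits}.$$
By Pinsker's inequality, $(W,\theta)$ is within total variation distance $0.06$ of an independent pair.

Let $g$ be the answer to a query, divided by $\sigma$ and clipped to $[-1,1]$. Each block is determined by one pair $(a,\chi_\theta(a))$, so lemma 2 gives
$$\mathbb E[g\chi_\theta(a)]\le0.1+0.12<1/4.$$
Each query therefore has expected square error at least $\sigma^2/2$. The total is at least $T/d^C$. Averaging over the random bits and the streams gives a fixed stream with this property. ∎

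## F Proof of Theorem 5

Let $A=\operatorname{diag}(\alpha)$, $z=A^{-1/2}w$ and $f=A^{1/2}\phi$. A step with reward zero maps $z$ to $(I-ff^\top)z$. This map is non-expansive, and the square error $(f^\top z)^2$ is at most the decrease of $\|z\|^2$.

In this section, $e_i$ denotes a coordinate vector. Coordinates $0$ and $*$ have stepsize 1. Coordinate $i\in\{1,\dots,n\}$ has stepsize $1$ if $\theta_i=1$ and $1/3$ otherwise, where $\theta$ is a secret.

**Reflections at small cost.** Slowly turning projections move a vector while almost preserving its norm. This familiar effect is also used in [16].

For a unit vector $u\perp e_*$, present the features
$$\phi_j=\cos(\pi j/m)\,e_*+\sin(\pi j/m)\,u,\qquad j=1,\dots,m,$$
with reward zero. The vectors $f_j$ have squared norm in $[1/3,1]$ and lie in the plane spanned by $e_*$ and $A^{1/2}u$. Their direction turns from $e_*$ to $-e_*$ in increments of $O(1/m)$.

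Start from a unit vector $z\perp e_*$. Its component orthogonal to the plane is unchanged. Let $p_j$ and $q_j$ be its coordinates after step $j$ in the turning frame, along and perpendicular to $f_j$. Then $p_0=0$ and
$$|p_j|\le\tfrac23\big(|p_{j-1}|+O(1/m)\big),\qquad|q_j-q_{j-1}|\le O\big(m^{-2}+|p_{j-1}|/m\big).$$
Hence $p_m$ and $q_m-q_0$ are $O(1/m)$. The frame has turned by $\pi$. Up to an error $O(1/m)$, the $m$ steps therefore reflect $z$ in the hyperplane orthogonal to $A^{1/2}u$.

**Reading a secret bit.** The vector $A^{1/2}(e_0+e_i)$ makes the angle $\pi/4$ with $e_0$ if $\theta_i=1$, and $\pi/6$ otherwise. The reflections for $u=e_0$ and $u=(e_0+e_i)/\sqrt2$ thus compose to a rotation by $\pi/2$ or $\pi/3$. Six repetitions multiply coordinates $0$ and $i$ by $(-1)^{\theta_i}$. The features used do not depend on $\theta$.

**Part (a).** Let $n=d-2$, and let $\theta$ be uniform. One step with $\phi=e_0$ and $r=1$ sets $z=e_0$. Then repeat the following block with a fresh uniform $a$. The *ideal* vector is the one obtained with exact reflections.

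1. Read every bit $i$ with $a_i=1$. The ideal vector becomes $\chi_\theta(a)e_0$.
2. Present $\phi=e_0$ with reward $\chi_\theta(a)$.
3. Present each coordinate vector, with its ideal value as the reward.
4. If needed, return the ideal vector to $e_0$ by one reflection.

A block has at most $\ell=12n+1$ reflections. Each adds $O(1/m)$ to the distance from the ideal vector. Step 2 does not increase this distance, and step 3 multiplies it by at most $2/3$. Between reflections, the distance therefore stays below some $\epsilon=O(\ell/m)$.

Steps 1 and 4 each cost at most $(1+\epsilon)^2-(1-\epsilon)^2=4\epsilon$. Steps 2 and 3 each cost at most $\epsilon^2$. With $m=C\ell$, the comparator loses at most $1/4$ per block. We pad the blocks with zero features and rewards to a common length $O(n^2)$.

Each block is determined by $(a,\chi_\theta(a))$. By lemma 2, the expected square error of the learner in step 2 is at least $4/5$. The expected regret is thus at least $cT/d^2$, and averaging gives a fixed stream.

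**Part (b).** Replace coordinate $0$ by a register of five coordinates with stepsize 1, including $0$ and $0'$. A transposition of two register coordinates is a reflection. Conjugating the reading of bit $i$ by a fixed reflection of the register gives any chosen transposition, performed exactly when $\theta_i=1$. Hence we can execute any width-5 permutation branching program in the bits of $\theta$ and $a$.

Let $F_\theta(a)\in\{\pm1\}$ be the pseudorandom function. By Barrington's theorem [15], there is such a program of polynomial length whose product is the identity if $F_\theta(a)=1$, and a fixed 5-cycle sending $0$ to $0'$ otherwise.

Use this program in step 1. In step 2, present $\phi=(e_0-e_{0'})/\sqrt2$ with reward $F_\theta(a)/\sqrt2$. As before, the comparator loses at most $1/4$ per block, and blocks have polynomial length. They can be generated efficiently from the pairs $(a,F_\theta(a))$.

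Suppose that an efficient learner has regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$, and clip its answers to $[-1,1]$. For a sufficiently large polynomial $T$, its expected average square error in step 2 is at most $3/8$. If $F_\theta$ is replaced by a random function, that average is at least $1/2-o(1)$. This distinguishes the two in polynomial time, contradicting pseudorandomness. ∎
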